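# What an Anchor Can Certify: An Exact Causal Signature for Personalized Federated Invariant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning, personalized features and shortcuts both change from client to client, so invariance across clients cannot tell them apart. Tang et al. (2024a) proposed separating them by their dependence on a global invariant feature, the *anchor*. We determine exactly what an anchor can certify when users and environments are independent, each client lives in one unlabeled environment, and the input is an arbitrary measurable encoding of the latent features.

Under overlap and completeness of the anchor, the causal models that fit the law of two or more samples per client always include one whose invariant feature is contained in that of every other. This least feature yields the exact minimax out-of-distribution (OOD) predictor. It equals the true invariant feature if and only if no independent component of the latter splits off from the anchor. No smoothness, rank, non-Gaussianity or genericity condition is needed.

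Under bounded overlap, we compute the least feature by propagating dependence outward from the anchor through a linear fixed-point equation. The resulting algorithm has an explicit OOD generalization bound that involves neither the dimension nor a spectral gap. In contrast, one sample per client is not enough, and the original information-theoretic objective can miss the invariant predictor for every choice of its weights.

## 1. Introduction

A shortcut is a feature whose association with the label is an accident of the training environment. Invariant learning exposes shortcuts by comparing environments and discarding whatever varies (Peters et al., 2016; Arjovsky et al., 2019). In personalized federated learning (PFL), this rule discards too much. Consider a diagnostic model trained across patients, each examined with one device. The patient's physiology and the device's artifacts both predict the diagnosis, and both differ between clients. The first should be kept. The second will mislead the model once the device is replaced.

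Tang et al. (2024a) proposed a way out. Given the label, shortcuts are independent of the global invariant features, while personalized features are not. The global features can therefore serve as an anchor. Their method, FedPIN, turns this *causal signature* into a regularizer intended for nonlinear features without environment labels. This leads to a basic question: **Which personalized features can an anchor certify as invariant when the mixing is completely unknown?**

The signature alone does not settle it. Any representation that copies the anchor has maximal conditional mutual information with it, whatever else it contains. Moreover, a nonlinear encoder can exchange the personalized feature and the shortcut on some values of the anchor while leaving the other values alone. Section 5 gives an example with eight inputs in which this defeats the FedPIN objective.

Our answer uses a second source of information: two samples from one client share a user and an environment. If users and environments are independent, the law of such a pair determines a Hilbert space of features on which *every* admissible causal explanation acts as an orthogonal projection. These projections need not commute, and there may be infinitely many. We show that their intersection nevertheless gives an admissible explanation. Our contributions are as follows.

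- We prove that a least invariant feature exists, give a necessary and sufficient signature for it to be the true one, and compute the minimax OOD risk (Theorem 4.3). A one-bit anchor can certify a personalized feature of any dimension.
- We express the least feature through an explicit contraction (Theorem 4.7). This gives an algorithm whose federated stage uses two samples per client and whose OOD guarantee has absolute constants (Theorem 4.8).
- We show that the second sample, overlap and completeness are each needed, and that the original signature is insufficient (Section 5).

## 2. Related Work

**Invariant Learning (IL)** Guarantees for IL usually require linear mixing (Rosenfeld et al., 2021; Chen et al., 2022), or smooth mixing together with rank conditions on the environments (Lu et al., 2022; Kong et al., 2022). Gu et al. (2026) extract transferable heterogeneous factors in a linear factor model by using auxiliary labels. Eastwood et al. (2023) use a stable feature and conditional independence to exploit unstable features at test time.

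**Personalized Federated Invariant Learning** FedSDR (Tang et al., 2024b) works with linear features and environment labels. The causal setup, the independence of users and environments, and the idea of an anchor all come from FedPIN (Tang et al., 2024a). Unlike that paper, we treat clients as draws from a population.

**Independent Components from Dependent Samples** Dependent observations identify nonlinear independent components when the sources are scalar, the mixing is smooth, and Gaussian-like behavior is excluded (Hyvärinen & Morioka, 2017; Hälvä et al., 2021; Schell & Oberhauser, 2023). Guo et al. (2023) and Reizinger et al. (2025) use independent mechanisms in exchangeable data. Gutch & Theis (2012) prove uniqueness of linear independent subspaces apart from a Gaussian part. Our result covers arbitrary blocks and measurable mixing, has no Gaussian exception, and allows shortcuts that never vary in training. It does not require the factorization to be unique.

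We borrow three techniques: removing redundant eigenfunctions (Sprekeler et al., 2014; Blau & Michaeli, 2017), using Hessians of log-generating functions (Yeredor, 2000), and measuring dependence with kernels (Gretton et al., 2005).

## 3. Problem Formulation

**Notations.** The input space $\mathcal X$ is standard Borel. The label space $\mathcal Y$ is finite, with a positive prior $\pi$ shared by all clients. We write $\mathbb P_m$ for the law of $m$ labeled samples $(X_j,Y_j)_{j\le m}$ from one random client, where $1\le m\le\infty$. The law of $X_1$ is $\mu$, and its law given $Y_1=y$ is $\mu_y$.

A *feature* is a measurable map from $\mathcal X$ to a standard Borel space, and $F_j=F(X_j)$. We write $F\preceq F'$ if $F$ is $\mu$-almost surely a function of $F'$, and $F\simeq F'$ if this holds in both directions. Every sub-$\sigma$-algebra is countably generated modulo null sets, so any family of features generates a single feature. Finally,

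$$F\perp_m F'\quad\text{means}\quad (F_j)_{j\le m}\ \perp\!\!\!\perp\ (F'_j)_{j\le m}\ \mid\ (Y_j)_{j\le m}.$$

### 3.1. Causal Setup

Fix a known feature $A$, the anchor.

**Definition 3.1 (Causal Model).** In a model $M$, each client draws a user variable $U$ and an independent environment variable $E$. It then generates i.i.d. samples by

$$Y\sim\pi,\qquad (C,S)\sim p_U(\cdot\mid Y)\otimes q_E(\cdot\mid Y),\qquad X\sim\kappa(\cdot\mid C,S).$$

The latent variables are almost surely measurable functions of $X$, so we regard them as features $C_M$ and $S_M$. We require $A\preceq C_M$.

Here $C$ collects the global and personalized invariant features, $S$ is the shortcut, and $\kappa$ is the unknown mixing. Without subscripts, $C$ and $S$ refer to the true model. Let $\mathfrak M_m$ be the class of **all** models with anchor $A$ that generate $\mathbb P_m$. Their latent spaces and mixings may be unrelated to the true ones.

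Define an operator on $L^2(\mu_y)$ by

$$K_yf(x)=\mathbb E[f(X_2)\mid X_1=x,\ Y_1=Y_2=y].$$

It is self-adjoint, and $\langle f,K_yf\rangle=\mathbb E\big[\mathbb E[f(X)\mid U,E,Y=y]^2\big]\ge0$. Let $T$ be the feature generated by all the functions $K_yf$. It records what an input reveals about its client. Let $T^C$ and $T^S$ be generated in the same way by $f\preceq C$ and $f\preceq S$, respectively.

**Assumption 3.2 (Overlap).** The laws $\mu_y$ are mutually absolutely continuous. There is $\rho\in(0,1)$ with $\langle f,K_yf\rangle\le\rho\|f\|^2$ for all $y$ and all centered $f\in L^2(\mu_y)$.

Thus at most a fraction $\rho$ of any feature's within-class variance lies between clients.

**Assumption 3.3 (Complete Anchor).** In the true model, $C\preceq(A,T)$.

This says that invariant information is either in the anchor or visible through client heterogeneity. Proposition 4.5 shows how it can be arranged. We do not impose it on the other members of $\mathfrak M_m$.

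### 3.2. Personalized Invariant Learning

A *test environment* for $M$ is a kernel $q$ such that each $q(\cdot\mid y)$ is absolutely continuous with respect to the pooled law of $S_M$. It replaces $q_E$, while $p_U$ and $\kappa$ stay fixed. We write $\mathcal R_{u,q}$ for the resulting cross-entropy risk of user $u$.

**Definition 3.4 (Optimal Personalized Invariant Predictor).** For user $u$, this is $\mathbb P(Y\mid C,U=u)$.

Its risk is the same in all environments, and it is Bayes optimal when $q$ ignores the label. It therefore minimizes $\sup_q\mathcal R_{u,q}$.

## 4. Methodology

We first identify the correct signature and then turn it into an algorithm. Proofs are in Appendices A–C.

**Definition 4.1 (Exact Causal Signature).** A feature $D$ *detaches at level $m$* if

$$C\simeq(C',D),\qquad A\preceq C',\qquad C'\perp_m D$$

for some $C'$. We call $C$ *$m$-anchored* if only constants detach.

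A detachable feature can never be certified.

**Lemma 4.2.** *In the situation of Definition 4.1, some model in $\mathfrak M_m$ has invariant feature $C'$ and shortcut $(D,S)$.*

Our main result is that this is the only obstruction.

**Theorem 4.3.** *Let $2\le m\le\infty$, and suppose Assumptions 3.2 and 3.3 hold. There is a feature $C^\star=C^\star_m$, determined up to $\simeq$ by $\mathbb P_m$ and $A$, with the following properties.*

1. ***Least explanation.*** *$C^\star\preceq C_M$ for every $M\in\mathfrak M_m$, and $C^\star\simeq C_{M^\star}$ for some $M^\star\in\mathfrak M_m$.*
2. ***Exact signature.*** *$C^\star\simeq C$ if and only if $C$ is $m$-anchored.*
3. ***Minimax optimality.*** *Let a learner $f$ know $\mathbb P_m$ and $A$, observe a client's training samples $(X_j,Y_j)_{2\le j\le m}$, and predict $Y_1$ from an input $X_1$ drawn in a test environment. Then*

$$\inf_f\ \sup_{M\in\mathfrak M_m,\ q}\mathbb E[-\log f(Y_1)]=H\big(Y_1\mid (C^\star(X_j))_{j\le m},\,(Y_j)_{2\le j\le m}\big).\tag{1}$$

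*The corresponding conditional law of $Y_1$ attains the infimum.*

If $m=\infty$ and $C$ is anchored, the value in (1) is $H(Y\mid C,U)$, so ignorance of the mixing costs nothing. The original signature becomes valid when the client-varying part of $C$ is indecomposable.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, suppose $T^C$ is not equivalent to a pair of nonconstant features $F\perp_mF'$. If $T^C\not\perp\!\!\!\perp A\mid Y$, then $C^\star_m\simeq C$.*

The dependence may be arbitrarily weak, and $A$ may be a single bit.

### 4.1. Global Objective: Anchor Completion and Propagation

**Proposition 4.5.** *Suppose Assumption 3.2 holds.*

- *If $Y\perp\!\!\!\perp C\mid(A,T^C)$, the true model can be rewritten to satisfy Assumption 3.3. The client distributions, test distributions and optimal predictors are unchanged almost surely.*
- *Suppose the training environments expose the shortcut, meaning $S\preceq T$. Fix $y_0$ and put $r_y=d\mu_y/d\mu_{y_0}$. The observable feature $\xi=(r_y/\mathbb E_{\mu_{y_0}}[r_y\mid T])_y$ satisfies $\xi\preceq C$, and the anchor $(A,\xi)$ meets the condition of the first item.*

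In the second case every valid anchor, even a constant, can be completed from the observed law.

We now construct $C_2^\star$ explicitly. By a Borel embedding, we may take $A$ to have values in the unit ball of some $\mathbb R^a$.

**Assumption 4.6 (Bounded Overlap).** For some $B\ge1$, we have $\mathbb P(Y=y\mid X)\ge e^{-B}$ for all $y$, and $\mathbb P_2$ has density $e^{\ell}$ with respect to $\mathbb P_1\otimes\mathbb P_1$, where $|\ell|\le B$.

This implies Assumption 3.2 with $\rho=1-e^{-B}$, because $K_y$ is then a mixture of independent resampling, with weight $e^{-B}$, and another Markov operator. The function $\ell$ is the optimal logit for deciding whether two labeled samples came from the same client.

A *probe* $\theta=(y,z,\tilde z)$ consists of a uniform label $y$ and two labeled samples $z,\tilde z\sim\mathbb P_1$, all independent. Put

$$\phi_\theta(x)=\frac{\mathbf 1\{z,\tilde z\text{ have the same label}\}}{2B}\big[\ell((x,y),z)-\ell((x,y),\tilde z)\big],\qquad \psi(x)=\frac{(A(x),\phi(x))}{\sqrt{32}}.\tag{2}$$

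Then $\psi$ takes values in $\mathcal H=\mathbb R^a\oplus L^2(\theta)$, and $\|\psi\|\le1/4$. Let $\Pi_A$ be the projection onto $\mathbb R^a$.

A *block* $b$ consists of two samples $(X_j,Y_j)_{j\le2}$ from one client and two samples $(\tilde X_j,\tilde Y_j)_{j\le2}$ from an independent client. Set

$$d_j=\psi(X_j)-\psi(\tilde X_j),\qquad t=\big(\psi(X_j)+\psi(\tilde X_j)\big)_{j=1,2}.$$

For blocks $b,b'$, let $J(b,b')=e^{\langle t,t'\rangle}$ if all four clients have the same ordered pair of labels, and let $J(b,b')=0$ otherwise. With $b,b'$ independent, the *anchor propagation equation* for a bounded operator $G$ on $\mathcal H$ is

$$G=\Pi_A+\mathbb E\Big[J(b,b')\sum_{j=1}^2\langle d_j,Gd_j'\rangle\ d_1d_1'^{\top}\Big].\tag{3}$$

Starting from the anchor, each iteration adds the directions that are coupled to those already reached.

**Theorem 4.7.** *Under Assumption 4.6, the right side of (3) is a $\frac14$-contraction in operator norm. Its fixed point $G$ is positive semidefinite. The feature $\Phi^\star=G^{1/2}\psi$ satisfies $\Phi^\star\preceq C_M$ for every $M\in\mathfrak M_2$. If Assumption 3.3 also holds, then $\Phi^\star\simeq C_2^\star$.*

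### 4.2. Local Objective: Personalized Invariant Learning

Given a representation $\Phi$, a client with $n$ samples fits logits $f:\mathcal X\to\mathbb R^{\mathcal Y}$ in the reproducing kernel Hilbert space (RKHS) of $e^{\langle\Phi(x),\Phi(x')\rangle}$:

$$\min_f\ \frac1n\sum_{i=1}^n\mathrm{CE}(f(X_i),Y_i)+\lambda\|f\|^2.\tag{4}$$

Here $\mathrm{CE}$ is softmax cross-entropy, so the problem is convex.

### 4.3. Algorithm: Anchor Propagation

The algorithm takes pilot estimates $\hat A$ and $\hat\ell$, fitted on separate data, with $\|\hat A\|\le1$ and $|\hat\ell|\le B$. Let $\hat\phi$ be defined by (2) with $\hat\ell$ in place of $\ell$.

**Algorithm 1**

1. Draw $N$ probes and $N$ blocks from $4N$ fresh clients.
2. Set $\hat\psi=32^{-1/2}\big(\hat A,\,N^{-1/2}\hat\phi_{\theta_1},\dots,N^{-1/2}\hat\phi_{\theta_N}\big)$.
3. Starting from $\Pi_A$, iterate (3) $\lceil\log_4N\rceil$ times, using $\hat\psi$ and averaging over all $N^2$ ordered pairs of blocks. Call the result $\hat G$.
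4. Broadcast $\hat\Phi=\hat G^{1/2}\hat\psi$. Each client solves (4) to obtain $\hat f$.

Given evaluations of the pilots, this requires only linear algebra of polynomial size and one convex problem per client.

### 4.4. Theoretical Analysis

**Generalization Error Bound** Treat the pilots as fixed, and put

$$\Delta=\|\hat A-A\|_{L^2(\mu)}+e^{B/2}\|\hat\ell-\ell\|_{L^2(\mathbb P_1\otimes\mathbb P_1)}+N^{-1/2}.$$

Let $\bar q=\mathbb E q_E$. For $\Gamma\ge1$, let $\mathcal Q_\Gamma$ consist of the environments with $q(\cdot\mid y)\le\Gamma\bar q(\cdot\mid y)$ for all $y$. If the shortcut takes finitely many values, one finite $\Gamma$ covers every test environment, including complete reversal of the shortcut.

**Theorem 4.8.** *Suppose Assumption 4.6 holds and $0<\lambda\le1$. There is an absolute constant $c$ such that, for a new random client,*

$$\mathbb E\sup_{q\in\mathcal Q_\Gamma}\big|\mathcal R_{U,q}(\hat f)-\mathcal R_{U,q_E}(\hat f)\big|\le\frac{c\,\Gamma\Delta}{\lambda^2}.\tag{5}$$

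*If Assumption 3.3 also holds, then*

$$\mathbb E\sup_{q\in\mathcal Q_\Gamma}\mathcal R_{U,q}(\hat f)-H(Y\mid C_2^\star,U)\le\underbrace{\alpha(\lambda)+\frac5{\lambda n}}_{\text{local learning}}+\underbrace{\frac{c\,\Gamma\Delta}{\lambda^2}}_{\text{distribution shift}},\tag{6}$$

*where*

$$\alpha(\lambda)=\mathbb E\inf_h\big[\mathcal R_{U,\bar q}(h)+\lambda\|h\|^2\big]-H(Y\mid C_2^\star,U),$$

*with $h$ ranging over the RKHS built from $\Phi^\star$. Moreover, $\alpha(\lambda)\to0$ as $\lambda\to0$.*

**Remark 4.9.** Suppose $\ell$ belongs to a finite class $\mathcal F$ of functions bounded by $B$. Logistic regression on $2N$ further clients gives mean squared pilot error $O_B((1+\log|\mathcal F|)/N)$; see Appendix C.3. For fixed $\lambda$, $\Gamma$ and $B$ and a known anchor, $O((1+\log|\mathcal F|)/\epsilon^2)$ clients therefore make (5) at most $\epsilon$.

If $C$ is $2$-anchored, the choice $\lambda=\max(\Delta^{1/3},n^{-1/2})$ makes the worst-case risk approach that of Definition 3.4 or better as $\Delta\to0$ and $n\to\infty$. The strength of the coupling to the anchor enters only through $\alpha$, for which we claim no uniform rate. A weak anchor can slow personalization, but it does not weaken (5).

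## 5. Examples

**The Original Objective Can Fail** Let $Y$ be uniform on $\{\pm1\}$, and let $A\in\{0,1\}$ satisfy $\mathbb P(A=1\mid Y)=0.5+0.1Y$. Let $U$ and $E$ be independent and uniform on $\{0.7,0.8\}$. A sign $Z$ equals $Y$ with probability $U$ if $A=1$, and with probability $U-0.1$ if $A=0$. A sign $S$ equals $Y$ with probability $E$. Put $C=(A,Z)$ and $X=(A,Z,S)$.

Bounded overlap holds because all probabilities are positive. The anchor is complete because $\mathbb E[U\mid X,Y=y]>0.75$ exactly when $Z=y$, so $K_y\mathbf 1\{Z=y\}$ determines $Z$.

The feature $C$ is anchored at every level. It has four values, so a nontrivial detachment would have $C'\simeq A$ and a binary $D$ independent of $A$ given $Y$. But the pooled conditional probabilities on the two fibers of $A$ are $\{0.75,0.25\}$ and $\{0.65,0.35\}$. Hence $\Phi^\star\simeq C$.

Now give FedPIN the exact anchor. Its local objective is

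$$\mathcal R(\omega(\Phi))-\lambda I(\Phi;A\mid Y)+\gamma H(\Phi).$$

Take the client $(U,E)=(0.7,0.8)$. Let $\tilde C=(A,\tilde Z)$, where $\tilde Z=S$ on $\{A=1\}$ and $\tilde Z=Z$ on $\{A=0\}$. Compared with $C$, the feature $\tilde C$ has:

- the same conditional information about $A$, namely $H(A\mid Y)$;
- smaller entropy, since $\mathbb P(\tilde Z=1\mid A=1)=0.56$ and $\mathbb P(Z=1\mid A=1)=0.54$;
- strictly smaller Bayes risk, since it replaces a channel of accuracy $0.7$ by one of accuracy $0.8$.

The four label likelihood ratios of $C$ are $7/2$, $9/14$, $1$ and $4/9$. They are distinct, so any $\Phi$ that implements the optimal invariant predictor determines $C$ and scores no better than $C$. That predictor therefore minimizes the objective for **no** $\lambda,\gamma\ge0$. The conclusion of Theorem 4.5 of Tang et al. (2024a) fails here, although all conclusions of their Lemma 4.1 hold.

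**The Hypotheses Are Needed** In each case below, an anchored $C$ fails to satisfy $C\preceq C_M$ for some competing model. The competitor is obtained by composing the mixing with a bijection that preserves $A$ and the observed law.

- *One sample per client.* In the example above, exchanging $Z$ and $S$ on $\{A=1\}$ preserves $\mathbb P_1$ and turns $C$ into $\tilde C$.
- *No completeness.* Set $U=E=0.75$. The same exchange now preserves $\mathbb P_\infty$.
- *No overlap.* Let $X=(C,S)=(U,E)$ be uniform on $\{1,2,3\}\times\{0,1\}$, and let $A=\mathbf 1\{C=3\}$. The anchor is complete, but $K_y=I$. Exchanging the values $1$ and $2$ of $C$ when $S=1$ preserves $\mathbb P_\infty$.

**One Bit in Any Dimension** Keep $Y$ and $A$ as in the first example. Let $U,E$ be independent $\mathcal N(b,I_d)$ vectors, and put

$$Z=YU+\sqrt{1+A}\,\eta,\qquad S=YE+\eta',\qquad C=(A,Z),$$

with independent standard Gaussian noises. Let $X$ be any injective measurable encoding of $(C,S)$. On $\{A=0\}$, the personalized feature and the shortcut have identical laws.

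Overlap holds with $\rho=1/2$, because given $Y$ the input is a randomization of $(YU+\eta,YE+\eta')$. The anchor is complete because $K_yZ=yb+(Z-yb)/(2+A)$.

Given equal labels and $A_1=A_2=a$, the pair $(Z_1,Z_2)$ is Gaussian with correlation $1/(2+a)$. On centered functions, its conditional expectation operator has a basis of Hermite eigenfunctions with eigenvalues $(2+a)^{-k}$, $k\ge1$. A nonconstant detachable $D$ would contribute the same eigenvalue for both values of $a$, forcing $2^{-k}=3^{-l}$. Hence $C_2^\star\simeq C$ for every $d$.

**Additive Dependence Certifies Nothing** Suppose instead that $Z=wA+YU+\eta$ with $w\ne0$. Then $Z\not\perp\!\!\!\perp A\mid Y$, so the original signature holds. However, $Z-wA$ detaches, and $C^\star_m\simeq A$. The minimax predictor is the global model.

## 6. Conclusion

An anchor certifies exactly the part of the invariant feature that cannot be detached from it. Two samples per client suffice to define this part under arbitrary mixing, and a stable linear equation computes it.

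The results assume a valid anchor, independent users and environments, and a shared label prior. They do not cover shortcut values outside the training support. Algorithm 1 pools a few samples at the server; private implementations and empirical evaluation remain open.

## A. The Exact Causal Signature

We use two elementary facts. First, $C_M\perp_mS_M$ for every $M\in\mathfrak M_m$, since $U$, $E$ and the labels are independent.

Second, under Assumption 3.2 we have *cancellation*: if $F\preceq(F',F'')$ and $F''$ is independent of $(F,F')$ under $\mu_y$, then $F\preceq F'$. Indeed, for bounded $h$,

$$h(F)=\mathbb E_{\mu_y}[h(F)\mid F',F'']=\mathbb E_{\mu_y}[h(F)\mid F'].$$

### A.1. Proof of Lemma 4.2

Write $C=h(C',D)$. Let $p'_u$ and $p^D_u$ be the laws of $C'$ and $D$ under $p_u$, and let $U'$ be an independent copy of $U$. Define a model with user $U$ and environment $(U',E)$ by

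$$C'\sim p'_U(\cdot\mid Y),\qquad (D,S)\sim p^D_{U'}(\cdot\mid Y)\otimes q_E(\cdot\mid Y),\qquad X\sim\kappa(\cdot\mid h(C',D),S).$$

In both models, given the labels, the sequences $(C'_j)_{j\le m}$, $(D_j)_{j\le m}$ and $(S_j)_{j\le m}$ are mutually independent, and each has the same law in the two models. The joint laws of the latent variables, inputs and labels therefore agree. In particular, the new model generates $\mathbb P_m$ and its latent variables can be decoded from $X$. ∎

### A.2. Coordinates That Every Model Splits

We write $L^2_0$ for the centered square-integrable functions.

**Lemma A.1.** *Under Assumption 3.2, for each $y$ there is a closed subspace $H_y\subset L^2_0(\mu_y)$, depending only on $K_y$ and $\rho$, with the following property. Every $M\in\mathfrak M_2$ gives an orthogonal decomposition*

$$H_y=H_y^C\oplus H_y^S,\qquad H_y^C\subset L_0^2(C_M),\quad H_y^S\subset L_0^2(S_M).$$

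*The spaces $H_y$, $H_y^C$ and $H_y^S$ generate the same features as $K_yL^2$, $K_yL^2(C_M)$ and $K_yL^2(S_M)$, respectively.*

*Proof.* Work under $\mu_y$ and drop the subscripts $y$ and $M$. For $n\ge1$, let $F_n$ be the spectral subspace of $K|_{L_0^2}$ for the interval $(\rho^n,1]$. Thus $F_1=\{0\}$. Define

$$H=\overline{\operatorname{span}}\big\{f-\mathbb E[f\mid\sigma(F_n)]:\ n\ge1,\ f\in F_{n+1}\big\}.$$

This definition does not involve a model.

Fix a model. The two inputs are generated independently from their latent variables, so $K$ vanishes on $L^2(C,S)^\perp$. Since $C\perp_2S$, its restriction to $L^2(C,S)=L^2(C)\otimes L^2(S)$ is $K_C\otimes K_S$, where $K_C$ and $K_S$ are its restrictions to the two factors.

The spaces $L_0^2(C)$, $L_0^2(S)$ and $L_0^2(C)\otimes L_0^2(S)$ therefore reduce $K$. Accordingly,

$$F_n=F_n^C\oplus F_n^S\oplus F_n^{CS}.$$

If $s,s'\in[0,\rho]$ and $ss'>\rho^{n+1}$, then $s,s'>\rho^n$. The spectral theorem for the commuting operators $K_C\otimes I$ and $I\otimes K_S$ gives

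$$F_{n+1}^{CS}\subset F_n^C\otimes F_n^S.$$

Since $F_n^{CS}\subset F_{n+1}^{CS}$, it follows that $\sigma(F_n)=\sigma(F_n^C,F_n^S)$. Every element of $F_{n+1}^{CS}$ is measurable for this $\sigma$-algebra. For $f=f_C+f_S+f_{CS}\in F_{n+1}$, independence now yields

$$f-\mathbb E[f\mid\sigma(F_n)]=\big(f_C-\mathbb E[f_C\mid\sigma(F_n^C)]\big)+\big(f_S-\mathbb E[f_S\mid\sigma(F_n^S)]\big).$$

Each summand belongs to $H$, as is seen by taking $f=f_C$ or $f=f_S$. Let $H^C$ and $H^S$ be the closed spans of the two kinds of summand. They are orthogonal and sum to $H$.

By induction on $n$, the space $H$ generates the same $\sigma$-algebra as $\bigcup_nF_n$. This union is dense in $\overline{KL_0^2}$. The same argument applies to $H^C$ and $H^S$. ∎

In particular, $T\simeq(T^C,T^S)$, with $T^C\preceq C$ and $T^S\preceq S$.

### A.3. Proof of Theorem 4.3 and Corollary 4.4

Let $H=\bigoplus_yH_y$ be the external Hilbert sum. For $v=(v_y)_y\in H$, put $\bar v=\sum_yv_y$. This function is well defined because the $\mu_y$ have the same null sets. For the same reason, convergence in $H$ implies convergence of $\bar v$ in probability under every $\mu_y$.

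For $M\in\mathfrak M_m$, let $P_M$ be the orthogonal projection onto $\bigoplus_yH_y^C$. Then

$$\overline{P_Mv}\preceq C_M,\qquad \overline{(I-P_M)v}\preceq S_M.$$

Put $H^\star=\bigcap_{M\in\mathfrak M_m}\operatorname{ran}P_M$. Let $W$ and $W^\perp$ be the features generated by $\bar v$ for $v\in H^\star$ and for $v\perp H^\star$, respectively. Define

$$C^\star=(A,W).$$

By construction, $C^\star\preceq C_M$ for every $M\in\mathfrak M_m$.

**Lemma A.2.** $C^\star\perp_mW^\perp$.

*Proof.* Fix a finite $k\le m$ and condition on $Y_1,\dots,Y_k$. Let $\zeta$ be a bounded, centered function of $C^\star(X_1),\dots,C^\star(X_k)$. For $\mathbf v=(v^1,\dots,v^k)\in H^k$, define

$$\Xi(\mathbf v)=\Big|\mathbb E\Big[\zeta\exp\Big(i\sum_{j\le k}\bar v^j(X_j)\Big)\Big]\Big|.$$

This function is continuous, and $\Xi(0)=0$.

For any $M\in\mathfrak M_m$, split each $v^j$ as $P_Mv^j+(I-P_M)v^j$. The first parts and $\zeta$ are functions of the $C_M$-sequence. The second parts are functions of the independent $S_M$-sequence. The expectation factors, and the second factor has modulus at most one. Thus

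$$\Xi(\mathbf v)\le\Xi(P_M\mathbf v).\tag{7}$$

Halperin's theorem (1962) states that for orthogonal projections $P_1,\dots,P_r$ on a Hilbert space, $(P_1\cdots P_r)^n$ converges strongly to the projection onto the intersection of their ranges. Iterating (7) and using continuity therefore extends it to the projection onto any finite intersection of the spaces $\operatorname{ran}P_M$.

These projections form a decreasing net that converges strongly to the projection onto $H^\star$. Hence $\Xi(\mathbf v)\le\Xi(0)=0$ whenever all $v^j\perp H^\star$.

Since $(H^\star)^\perp$ is a linear space, uniqueness of Fourier transforms shows that $\zeta$ is orthogonal to every bounded function of finitely many variables $\bar v(X_j)$ with $v\perp H^\star$. A monotone class argument gives the independence. The case $m=\infty$ follows from all finite $k$. ∎

*Proof of part 1.* By Assumption 3.3, $C\preceq(A,T^C,T^S)$. Cancellation gives $C\simeq(A,T^C)$.

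Let $P$ be the projection of the true model, and let $D$ be generated by $\operatorname{ran}P\ominus H^\star$. Since $H^\star\subset\operatorname{ran}P$, we have

$$T^C\simeq(W,D),\qquad C\simeq(C^\star,D).\tag{8}$$

Also $D\preceq W^\perp$, so $C^\star\perp_mD$ by Lemma A.2. Lemma 4.2 now supplies $M^\star$. Being the least invariant feature of $\mathfrak M_m$, the feature $C^\star$ depends only on $\mathbb P_m$ and $A$.

*Proof of part 2.* If $C$ is $m$-anchored, the feature $D$ in (8) is constant, so $C\simeq C^\star$.

Conversely, suppose $C\simeq C^\star$ and $C\simeq(C',D')$ is a detachment. Lemma 4.2 and part 1 give $D'\preceq C\preceq C'$. Thus $D'$ is independent of itself under each $\mu_y$, and it is constant.

*Proof of part 3.* Let $O$ denote the conditioning variables in (1). In any $M\in\mathfrak M_m$, changing the environment of the first sample leaves the joint law of the labels and the $C_M$-sequence unchanged. The test input remains absolutely continuous with respect to $\mu$, so $C^\star$ remains the same function of $C_M$. The law of $(O,Y_1)$ is therefore its law under $\mathbb P_m$. The predictor $\mathbb P_m(Y_1\mid O)$ has risk $H(Y_1\mid O)$ for every $(M,q)$.

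For the lower bound, take $M^\star$, and let $q(\cdot\mid y)$ be the pooled law of its shortcut for every $y$. Given $(O,Y_1)$, the law of the shortcut sequence depends only on the training labels. The inputs are then generated by the mixing kernel. Hence the learner's entire input is independent of $Y_1$ given $O$, and its risk is at least $H(Y_1\mid O)$. ∎

*Proof of Corollary 4.4.* If $D$ in (8) were nonconstant, indecomposability would force $W$ to be constant. Then $T^C\simeq D$ would be independent of $A$ given $Y$, a contradiction. ∎

### A.4. Proof of Proposition 4.5

Put $C'=(A,T^C)$. For bounded $f\preceq C$ and $w\preceq C'$, let

$$h=w\,(f-\mathbb E_\mu[f\mid C']).$$

By hypothesis, this conditional expectation is the same under every $\mu_y$. Thus $h$ is orthogonal in $L^2(\mu_y)$ to all functions of $C'$, including $K_yh$. It follows that

$$0=\langle h,K_yh\rangle=\mathbb E\big[\mathbb E[h\mid U,Y=y]^2\big].$$

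Let $f$ and $w$ range over countable determining classes. For almost every $u$ and every $y$, the law of $C$ given $C'$ under $p_u(\cdot\mid y)$ is then one fixed kernel. Absorbing that kernel into $\kappa$ gives the required model, with invariant feature $C'\preceq(A,T)$.

For the second item, $r_y=r_y^Cr_y^S$, where the factors are the positive likelihood ratios of $C$ and $S$. Since $S\preceq T$, we have $T\simeq(T^C,S)$. Independence under $\mu_{y_0}$ gives

$$\xi_y=\frac{r_y^C}{\mathbb E_{\mu_{y_0}}[r_y^C\mid T^C]}.$$

Hence $\xi\preceq C$, and every $r_y^C$ is a function of $(\xi,T^C)$. By Bayes' rule, $Y\perp\!\!\!\perp C\mid(A,\xi,T^C)$. ∎

## B. Anchor Propagation: Proof of Theorem 4.7

**Step 1: contraction.** Let $\operatorname{Exp}(t)=\bigoplus_{k\ge0}t^{\otimes k}/\sqrt{k!}$, so that $\langle\operatorname{Exp}(t),\operatorname{Exp}(t')\rangle=e^{\langle t,t'\rangle}$. With $e$ denoting standard basis vectors, define

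$$\chi(b)=\mathbf 1\{(Y_1,Y_2)=(\tilde Y_1,\tilde Y_2)\}\ e_{(Y_1,Y_2)}\otimes\operatorname{Exp}(t),$$

$$v(b)w=\langle d_1,w\rangle\sum_{j=1}^2d_j\otimes e_j\otimes\chi(b),\qquad V=\mathbb E\,v(b).$$

Since $\|d_j\|\le1/2$ and $\|t\|^2\le1/2$,

$$\|v(b)\|_{\mathrm{HS}}\le\frac{e^{1/4}}{2\sqrt2}<\frac12.\tag{9}$$

Because $J(b,b')=\langle\chi(b),\chi(b')\rangle$, equation (3) reads

$$G=\Pi_A+V^*(G\otimes I)V.\tag{10}$$

This map is a $\frac14$-contraction and preserves positivity. Its fixed point and all iterates from $\Pi_A$ are positive semidefinite, with norm at most $4/3$.

**Step 2: every model splits $\psi$.** Fix $M\in\mathfrak M_2$. Given the labels, both $\mathbb P_2$ and $\mathbb P_1\otimes\mathbb P_1$ make the $C_M$-pair independent of the $S_M$-pair, and both then apply the same mixing. Their likelihood ratio therefore factors:

$$\ell=\ell_C+\ell_S.$$

Each term depends only on the labels and the corresponding latent pair. Each is bounded, since its exponential is a conditional expectation of $e^\ell$. Accordingly, $\phi=\phi^C+\phi^S$.

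Let $P$ act as the identity on $\mathbb R^a$. On $L^2(\theta)$, let it be conditional expectation given the three probe labels and the values of $C_M$ at the two probe inputs. It fixes $\phi^C(x)$. It annihilates $\phi^S(x)$, because given this information the two probe shortcuts are i.i.d. whenever their labels agree. Thus

$$P\psi\preceq C_M,\qquad (I-P)\psi\preceq S_M.\tag{11}$$

**Step 3: propagation never reaches the shortcut.** Condition on the two clients of a block having a given common label pair. By (11), exchanging their $(I-P)\psi$ components, at both samples, preserves the joint law. This exchange fixes $t$ and $Pd_j$, and changes the sign of $(I-P)d_1$. Therefore

$$(P\otimes I)V(I-P)=0.$$

If an iterate of (10) vanishes on $\operatorname{ran}(I-P)$, so does the next. The first iterate $\Pi_A$ does, and hence $G(I-P)=0$. Consequently,

$$\Phi^\star=G^{1/2}P\psi\preceq C_M.$$

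**Step 4: the unreached directions are independent.** Let $\Pi$ be the projection onto $(\ker G)^\perp$, so that $\Phi^\star\simeq\Pi\psi$. For $w\in\ker G$, equation (10) gives

$$0=\|\Pi_Aw\|^2+\|(G^{1/2}\otimes I)Vw\|^2.$$

The first term shows that $A\preceq\Pi\psi$.

Pair the vector in the second term with $h\otimes e_j\otimes e_{(y_1,y_2)}\otimes\operatorname{Exp}(\tau)$, and use the density of $\operatorname{ran}G^{1/2}$ in $\operatorname{ran}\Pi$. Conditional on both clients having labels $(y_1,y_2)$, we obtain

$$\mathbb E\big[\langle d_i,w\rangle\langle d_j,w'\rangle e^{\langle\tau,t\rangle}\big]=0\tag{12}$$

for $i=1$, $j\in\{1,2\}$, $w'\in\operatorname{ran}\Pi$ and $\tau\in\mathcal H^2$. Exchanging the two sample indices gives the case $i=2$.

Define

$$\Lambda(\tau)=\log\mathbb E\big[e^{\langle\tau,(\psi(X_1),\psi(X_2))\rangle}\mid Y_1=y_1,Y_2=y_2\big].$$

Since the clients are independent copies, the left side of (12) is $2e^{2\Lambda(\tau)}$ times the mixed second derivative of $\Lambda$, in direction $w$ in slot $i$ and direction $w'$ in slot $j$. All these derivatives vanish, so

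$$\Lambda(\tau)=\Lambda(\Pi\tau)+\Lambda((I-\Pi)\tau),$$

where $\Pi$ acts on both slots. The variables are bounded, so this factorization of moment generating functions proves

$$\Pi\psi\perp_2(I-\Pi)\psi.\tag{13}$$

**Step 5: the reached feature is the least one.** The vector $\phi(x)$ determines $\ell((x,y),(\cdot,y))$ up to an additive constant. The constant is fixed by $\int e^\ell\,d\mu_y=1$. Since $K_yf(x)=\int fe^{\ell((x,y),(\cdot,y))}d\mu_y$, we have $T\preceq\psi$.

Take $P$ from the true model. Assumption 3.3, (11) and cancellation give $C\simeq P\psi$. By Step 3, $\operatorname{ran}\Pi\subset\operatorname{ran}P$, so

$$C\simeq(\Pi\psi,\ (P-\Pi)\psi).$$

By (13), this is a detachment. Lemma 4.2 makes $\Pi\psi$ the invariant feature of a model in $\mathfrak M_2$, and Step 3 makes it the least one. ∎

## C. Generalization Error Bound

Throughout, $c$ denotes absolute constants.

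### C.1. Stability of the Representation

Put $g(x,x')=\langle\Phi^\star(x),\Phi^\star(x')\rangle$, and define $\hat g$ from $\hat\Phi$ in the same way. Both are bounded by $1/12$ in absolute value. Let

$$\varepsilon(x)=\|\hat A(x)-A(x)\|+\|\hat\phi(x)-\phi(x)\|_{L^2(\theta)}.$$

Assumption 4.6 gives $\mu(dx)\le e^B\,\mathbb P_1(dx,y)$. Hence $\|\varepsilon\|_{L^2(\mu)}\le\Delta$. Write $\|\cdot\|_*$ for the $L^2$ norm over the random probes and blocks.

**Lemma C.1.** *For all $x,x'$,*

$$\|\hat g(x,x')-g(x,x')\|_*\le c\,(\varepsilon(x)+\varepsilon(x')+\Delta).$$

*Proof.* Let $k(x,x')=\langle\psi(x),\psi(x')\rangle$, and define $\hat k$ from $\hat\psi$. The probe part of $\hat k$ is an average of $N$ independent bounded terms, so

$$\|\hat k(x,x')-k(x,x')\|_*\le\tfrac1{32}\big(\varepsilon(x)+\varepsilon(x')+N^{-1/2}\big).\tag{14}$$

Let $\tilde G$ solve (3) with embedding $\hat\psi$ and exact expectations over blocks. Put $\tilde g(x,x')=\langle\hat\psi(x),\tilde G\hat\psi(x')\rangle$. Equation (3) gives

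$$g(x,x')=\tfrac1{32}\langle A(x),A(x')\rangle+\mathbb E\Big[J\ \langle\psi(x),d_1\rangle\,\langle d_1',\psi(x')\rangle\sum_j\langle d_j,Gd_j'\rangle\Big],$$

and $\tilde g$ satisfies the corresponding equation.

In both equations, the four factors in the expectation are bounded by $e^{1/2}$, $1/8$, $1/8$ and $2/3$. The first three are Lipschitz functions of a bounded number of values of $k$ or $\hat k$. The last is a signed sum of eight values of $g$ or $\tilde g$, each at a pair with law $\mu\otimes\mu$.

Put $\delta(x,x')=\|\tilde g(x,x')-g(x,x')\|_*$ and $\bar\delta=\int\delta\,d(\mu\otimes\mu)$. Replace the factors one at a time, and apply (14) and Minkowski's inequality:

$$\delta(x,x')\le c\,(\varepsilon(x)+\varepsilon(x')+\Delta)+\frac{8e^{1/2}}{64}\,\bar\delta.$$

The last coefficient is below $1/4$. Integrating gives $\bar\delta\le c\Delta$, and substituting back proves the claimed bound for $\tilde g$.

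Now condition on the probes. Let $\tilde V$ and $\hat V$ be the population and empirical means of $v(b)$, computed with $\hat\psi$. By (9), both have norm at most $1/2$, and

$$\mathbb E\|\hat V-\tilde V\|_{\mathrm{HS}}^2\le\frac1{4N}.$$

If $\hat G_\infty$ is the exact empirical fixed point, (10) yields

$$\|\hat G_\infty-\tilde G\|\le\tfrac14\|\hat G_\infty-\tilde G\|+\tfrac43\|\hat V-\tilde V\|.$$

Stopping the iteration adds at most $4/(3N)$. Thus $\|\hat g(x,x')-\tilde g(x,x')\|_*\le cN^{-1/2}$. ∎

Consequently, let $(X,X')$ be any pair that is independent of the probes and blocks and has both marginals equal to $\mu$. Whatever the dependence between $X$ and $X'$,

$$\mathbb E\big|e^{\hat g(X,X')}-e^{g(X,X')}\big|^2\le c\Delta^2.\tag{15}$$

### C.2. Proof of Theorem 4.8

Let $f$ solve (4) with $\Phi^\star$, on the same local samples as $\hat f$. First-order optimality gives

$$f(x)=\frac1{2\lambda n}\sum_ie^{g(x,X_i)}\beta_i,\qquad \beta_i=e_{Y_i}-\operatorname{softmax}f(X_i),\qquad\|\beta_i\|\le\sqrt2.$$

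The same formula holds for $\hat f$, with $\hat g$ and $\hat\beta_i$.

Let $L$ and $\hat L$ be the Gram matrices of $e^g$ and $e^{\hat g}$ on the local inputs. Cross-entropy is convex with a $1$-Lipschitz gradient, so its gradient is co-coercive. Since $L$ is positive semidefinite,

$$\|\beta-\hat\beta\|_F^2\le-\frac{\langle\beta-\hat\beta,\ L\beta-\hat L\hat\beta\rangle}{2\lambda n}\le\frac{\sqrt{2n}}{2\lambda n}\,\|\beta-\hat\beta\|_F\,\|L-\hat L\|_F.$$

It follows that

$$\|\hat f(x)-f(x)\|\le\frac c{\lambda n}\sum_i\big|e^{\hat g(x,X_i)}-e^{g(x,X_i)}\big|+\frac c{\lambda^2n}\|L-\hat L\|_F.$$

Draw a fresh input $X_0$ for the same user, in environment $\bar q$ or $q_E$. In either case, $X_0$ and all local inputs have marginal law $\mu$. By (15) and $\lambda\le1$,

$$\mathbb E\|\hat f(X_0)-f(X_0)\|\le c\Delta/\lambda^2.\tag{16}$$

By Theorem 4.7, $f$ depends on its test input only through $C$. Almost surely, its risk therefore has one common value in $q_E$ and in all $q\in\mathcal Q_\Gamma$. Cross-entropy is $\sqrt2$-Lipschitz, and each test law from $\mathcal Q_\Gamma$ is at most $\Gamma$ times the law under $\bar q$. Hence (16) gives

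$$\mathbb E\sup_{q\in\mathcal Q_\Gamma\cup\{q_E\}}\big|\mathcal R_{U,q}(\hat f)-\mathcal R_{U,\bar q}(f)\big|\le c\Gamma\Delta/\lambda^2.\tag{17}$$

This proves (5).

For (6), we use Corollary 13.8 of Shalev-Shwartz & Ben-David (2014), whose proof applies in any Hilbert space. For a convex $L_0$-Lipschitz loss, the regularized empirical minimizer has expected risk at most

$$\inf_h\big[\mathcal R(h)+\lambda\|h\|^2\big]+\frac{2L_0^2}{\lambda n}.$$

Here $L_0^2\le2e^{1/12}$, so $2L_0^2<5$. Apply the bound conditionally on $(U,E)$, average, and add (17). This proves (6).

It remains to show that $\alpha(\lambda)\to0$. The RKHS contains every polynomial in finitely many coordinates of the bounded vector $\Phi^\star$. By martingale convergence and the Stone–Weierstrass theorem, these polynomials are dense in $L^1$ under each user's law of $\Phi^\star$.

Bounded logits approach the Bayes risk, and cross-entropy is Lipschitz. For almost every user, the regularized infimum therefore decreases to the Bayes risk given $\Phi^\star\simeq C_2^\star$. It is bounded by $\log|\mathcal Y|$, so dominated convergence finishes the proof. ∎

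### C.3. The Pilot Estimate in Remark 4.9

Form $N$ independent examples. For each, a fair coin selects a pair from $\mathbb P_2$ or from $\mathbb P_1\otimes\mathbb P_1$. The true logit of the coin given the pair is $\ell$. Let $\hat\ell$ maximize the logistic likelihood over $\mathcal F$.

For $\ell'\in\mathcal F$, let $h^2(\ell')$ be one minus the Hellinger affinity between the true law of an example and the law with the same pair marginal and logit $\ell'$. Markov's inequality, applied to the square root of the likelihood ratio, shows that $\ell'$ fits at least as well as $\ell$ with probability at most $e^{-Nh^2(\ell')}$. A union bound and integration give

$$\mathbb E\,h^2(\hat\ell)\le\frac{1+\log|\mathcal F|}{N}.$$

The pair marginal dominates $\frac12\mathbb P_1\otimes\mathbb P_1$, and the square root of the logistic function has derivative bounded below on $[-B,B]$. Hence $\|\hat\ell-\ell\|^2_{L^2(\mathbb P_1\otimes\mathbb P_1)}\le c_B\,h^2(\hat\ell)$, where $c_B$ depends only on $B$. ∎
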